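# Forward Contracting Under Firm-Specific Uncertainty: Equilibrium, Profits, and Welfare in Large Markets

Claude

*Autonomous unpublished manuscript*

In the linear Allaz–Vila model with $n$ identical firms, one round of forward trading divides Cournot profits by about $n$ and the deadweight loss by about $n^2$. We ask what remains of these effects when every firm has its own cost shock and may shut down, as in the two-node game of Shanbhag, Infanger, and Glynn (2011).

We assume i.i.d. log-concave costs and an independent demand intercept whose range is at most a fixed fraction (less than one) of peak output. We also assume that a large number $m$ of firms, but at most a quarter of all firms, produce at peak demand. The game then has exactly one pure Nash-Stackelberg equilibrium, and no conjecture on forward prices is needed. The firms keep more than 23% of their Cournot profit. Welfare changes by only an $O(1/m)$ fraction of the Cournot deadweight loss.

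For fixed distributions and $n\to\infty$, the share of profit kept tends to $1/2$ under normal costs, and to $1/4$ under uniform costs and deterministic demand. With uniform costs and volatile demand, forward trading can lower welfare. In the same limit, the symmetric solution of the game with a fixed affine price conjecture keeps the entire Cournot profit.

*Subject classifications:* Nash equilibrium; forward markets; complementarity; large markets.

## 1. Introduction

A standard argument for two-settlement electricity markets is that forward contracts discipline market power. A generator that has sold forward gains less from withholding output, and competition drives every generator to sell forward (Allaz 1992, Allaz and Vila 1993). With linear demand and a common constant marginal cost the effect is very strong: $n$ firms that contract once behave like $n^2$ Cournot firms (Bushnell 2007).

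The present work concerns the stochastic game formulated by Shanbhag et al. (2011). Costs there depend on both the firm and the scenario, and the spot market is a complementarity problem, so the set of producing firms is random. Shutdowns destroy the concavity of the leaders' problems. Shanbhag et al. therefore add a constraint equating an affine forward price to the expected spot price, and they prove existence for the constrained game. In tests with normal costs, they report profits close to those of the original game. We ask two questions about the original game. Does the $n^2$ law survive firm-specific shocks? If not, what replaces it?

Forward trading is known to be less effective, or harmful, under price competition (Mahenc and Salanié 2004) and under capacity constraints (Murphy and Smeers 2010, Cai et al. 2020). Neither feature is present here. On existence, Su (2007) treats the deterministic game with unequal costs. Zhang et al. (2010) study a spot-forward model with random demand, and DeMiguel and Xu (2009) obtain existence and uniqueness in a related quantity-leadership model. We know of no earlier uniqueness theorem, or large-market law, for the forward game with random shutdowns caused by individual costs.

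Two ideas from elsewhere are close to ours. Vives (2002) shows that in large Cournot markets the loss from private cost information dominates the loss from market power. Our spot market, by contrast, has complete information. Gabaix et al. (2016) use extreme-value theory to find markups in random-utility models with many firms, and the same tail classes determine our limiting constants.

Our results hold for the markets of Definition 3, once sufficiently many firms produce.

1. The unconstrained game has a unique pure equilibrium, in which each position is a global best response (Theorem 9).

2. Let $g^0$ be a firm's Cournot output. Up to a vanishing error, the share of Cournot profit that survives forward trading is
$$\frac{\operatorname{Var}(g^0\mid g^0>0)}{\mathbb E[(g^0)^2\mid g^0>0]},$$
and it exceeds $0.23$ (Theorem 10). Corollary 12 evaluates its limit.

3. The deadweight loss is asymptotically unchanged, and the small remaining welfare effect can have either sign (Theorem 11 and Corollary 12).

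4. For fixed distributions and a fixed forward intercept, the symmetric solution of the conjectured game asymptotically misses the whole loss of profit (Proposition 13).

The mechanism is simple. A small firm sells forward until its average margin, over the scenarios in which it runs, is zero. This removes the part of its profit due to the mean of its output and leaves the part due to the variance. Equal positions cannot move production toward the firms that turn out to be cheap.

Section 2 describes the model, and §3 develops the estimates. Existence and uniqueness are proved in §4. Profits and welfare are examined in §5, and §6 concludes.

## 2. A Spot-Forward Market with Individual Cost Shocks

Firm $i\in\{1,\dots,n\}$ first chooses a forward position $f_i\in\mathbb R$. The demand intercept $a$ and the marginal costs $c_1,\dots,c_n$ are then revealed, and the firms choose outputs $g_i\ge0$. The price is $p=a-G$, where $G=\sum_i g_i$. As in Shanbhag et al. (2011), there are no capacities in this two-node model, and prices and costs are unrestricted in sign.

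Throughout, the $c_i$ are i.i.d. with a log-concave density. The intercept $a$ is independent of them and has an arbitrary law on a bounded interval $[\underline a,\bar a]$. Table 1 collects notation.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $u_i=p-c_i$ | Margin of firm $i$ |
| $I_i$ | Indicator that firm $i$ is active ($g_i>0$) |
| $M=\sum_i I_i$ | Number of active firms |
| $r=1/(M+1)$ | Price impact of an active firm's position |
| $\mathbf e$ | Vector of ones |
| Superscript $0$ | Value at $f=0$ (the Cournot market) |
| Subscript $-i$ | Value in the spot market without firm $i$ |

### 2.1. The Spot Market

The spot equilibrium solves $0\le g_i\perp g_i+G-f_i+c_i-a\ge0$ for all $i$. Equivalently,
$$g_i=(p-c_i+f_i)^+,\qquad p+\sum_i(p-c_i+f_i)^+=a. \tag{1}$$
The second equation has a unique root. Adding a firm or raising a position weakly lowers $p$, and firm $i$ is active exactly when $c_i-f_i<p_{-i}$.

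The symmetric profile $\tau\mathbf e$ produces the same outputs as a Cournot market with intercept $a+\tau$. Along such profiles $M$ is nondecreasing in $\tau$ and, except at finitely many points,
$$dg_i/d\tau=rI_i,\qquad dG/d\tau=1-r. \tag{2}$$

### 2.2. The Forward Market

The forward price equals the expected spot price, so firm $i$ earns $\pi_i(f)=\mathbb E[u_ig_i]$.

**Definition 1 (Nash-Stackelberg Equilibrium).** A profile $f\in\mathbb R^n$ is a Nash-Stackelberg equilibrium (NSE) if each $f_i$ maximizes $\pi_i(\cdot,f^{-i})$ over $\mathbb R$, where $f^{-i}$ denotes the rivals' positions.

**Lemma 2.** *The marginal profit $v_i=\partial\pi_i/\partial f_i$ exists, is continuous, and equals*
$$v_i=\mathbb E\big[I_i\big((1-2r)u_i-rf_i\big)\big]=\mathbb E\big[I_i\big((1-2r)g_i-(1-r)f_i\big)\big]. \tag{3}$$
*If $f$ is an NSE, then $v_i(f^+)=0$ for all $i$, where $f^+$ is the componentwise positive part.*

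**Proof.** A tie $p=c_k-f_k$ means that $c_k-f_k=p_{-k}$, which has probability zero. Away from ties, $\partial p/\partial f_i=-rI_i$ and $\partial g_i/\partial f_i=(1-r)I_i$. Dominated convergence gives (3) and continuity.

At an NSE every $v_i$ vanishes. If $f_j<0$, then (3) and the bound $r\le1/2$ on $\{I_j=1\}$ show that firm $j$ is almost surely idle. Deviating to $f_j=0$ would earn its expected squared output, so it would still be almost surely idle. Hence $c_j\ge p_{-j}=p$ almost surely. Replacing all negative positions by zero therefore changes neither the solution of (1) nor any integrand in (3). □

### 2.3. Admissible Markets

Define a reference peak price $\bar p$ by $\bar p+n\,\mathbb E(\bar p-c_1)^+=\bar a$, and let
$$\rho=\mathbb P(c_1<\bar p),\qquad m=n\rho,\qquad s=\mathbb E[\bar p-c_1\mid c_1<\bar p].$$
At this price $m$ firms are active on average, each produces $s$ on average, and total output is $ms=\bar a-\bar p$.

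**Definition 3 (Admissible Market).** Given $\kappa\in(0,1]$, the market is *$\kappa$-admissible* if $0<\rho\le1/4$ and $\underline a-\bar p\ge\kappa(\bar a-\bar p)$.

From now on the market is $\kappa$-admissible and $m$ exceeds a threshold $m_0(\kappa)$. The positive constants $C$ and $\delta$, and those in $O(\cdot)$, depend only on $\kappa$ and may change from line to line. In particular, they do not depend on $n$ or on the distributions. Set
$$\varepsilon=m^{-1/2}\ln m,\qquad L=\ln^2m,\qquad \eta=\kappa/16.$$

In the proofs of §§3–5.2 we choose units so that $s=1$, and we write $X_i=\bar p-c_i$, $A=a-\bar p$, and $Z=\bar p-p$. Then $A\in[\kappa m,m]$, $u_i=X_i-Z$, and
$$G=A+Z=\sum_i(X_i+f_i-Z)^+. \tag{4}$$
In particular $Z\ge-m$, whichever firms take part.

## 3. Estimates for Large Markets

### 3.1. The Cost Distribution

Let $\psi$ and $F$ be the density and distribution function of $X_1$. Put
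$$t=\psi/\rho,\qquad T=(1-F)/\rho,\qquad h(x)=\int_x^\infty T,\qquad \ell=h/T.$$
Thus $T(0)=h(0)=1$, and $\ell(x)=\mathbb E[X_1-x\mid X_1>x]$ wherever $T(x)>0$.

The functions $F$, $T$, and $h$ inherit log-concavity from $\psi$ (Bagnoli and Bergstrom 2005). Hence $t/T$ is nondecreasing, while $\psi/F$ and $\ell$ are nonincreasing. Also, $x+\ell(x)$ is nondecreasing.

Define $b$ by $T(-b)=3$, which is possible because $1/\rho\ge4$. Define $z=z(A)$ by $h(z)=A/m$. Let $B(x)=T(x)$ for $x\le0$ and $B(x)=e^{-x}$ for $x\ge0$. Finally, let $\nu=|d\psi|$ be the total variation measure of $\psi$.

**Lemma 4.** *The following hold.*

(a) *$T\le10B$, $t\le10B$, and $B(x-y)\le e^yB(x)$ for $y\ge0$.*

(b) *$1<b<22$ and $\ell(-b)\le b-0.09$.*

(c) *$0\le z\le\ln(1/\kappa)$, $T\ge h$ on $[0,\infty)$, and $t\ge\eta$ on $[-b,z+2\eta]$.*

(d) *$\nu([x,\infty))\le20\rho B(x)$ and $\nu(\mathbb R)\le20$.*

**Proof.** (a) Since $T(x)\le e^{-t(0)x}$ and $h(0)=1$, we have $t(0)\le1$. Thus $t\le T$ on $(-\infty,0]$, which gives the bounds on that half-line and the inequality for $B$.

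Log-concavity gives $h(x)\le e^{-x}$, so $T(x)\le h(x-1)\le e^{1-x}$. Because $\psi/F$ is nonincreasing and $F(0)\ge3/4$,
$$t(x)\le\tfrac43t(x')\qquad(0\le x'\le x). \tag{5}$$
Hence $t\le4/3$ on $[0,1]$, and $t(x)\le\frac43T(x-1)\le10e^{-x}$ for $x\ge1$.

(b) On $[0,\infty)$, $t$ is a probability density with mean one, bounded by $\frac43t(0)$. A density on this half-line bounded by $K$ has mean at least $1/(2K)$, so $t(0)\ge3/8$. On $[-b,0]$ we have $F\ge1/4$, and therefore $t\ge t(0)F/F(0)\ge3/32$. Since $\int_{-b}^0t=2$, it follows that $b<22$.

The bound $T(-y)\le e^y$ gives $b\ge\ln3$ and
$$3\ell(-b)=h(-b)\le1+\int_0^b\min(e^y,3)\,dy=3(1+b-\ln3).$$

(c) The range of $z$ follows from $h(x)\le e^{-x}$. For $x\ge0$ we have $\ell\le1$, so $t\ge\frac38T\ge\frac38h$. On $[0,z+2\eta]$ we have $h\ge\kappa-2\eta$. The interval $[-b,0]$ was treated in (b).

(d) This follows from (a), the unimodality of $\psi$, and $B\le1/\rho$. □

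### 3.2. Concentration of the Spot Price

For $f\in[0,b]^n$, let $\Lambda(x)=\rho\sum_kh(x-f_k)$ be expected supply. Define $\zeta=\zeta(A,f)$ by $\Lambda(\zeta)=A$, and let $D=-\Lambda'(\zeta)$. Then
$$z+\min_kf_k\le\zeta\le z+\max_kf_k,\qquad \kappa m/b\le D\le3m. \tag{6}$$
The lower bound on $D$ uses $h\le bT$ on $[-b,\infty)$.

A firm may be active with very small probability, so errors must be small relative to $\rho$. Fix two firms $i\ne j$. Let $Z^\circ$ solve (4) for the other $n-2$ firms with zero positions, and set
$$H=(m+X_i^+)^2\,\mathbf 1\{X_i>\min(Z^\circ,0)-b\}.$$
Since $-m\le Z^\circ\le Z_{-i}\le Z$, each of $I_i$, $g_i$, $g_i^2$, $I_i|X_i-Z_{-i}|$, and $Z-Z_{-i}$ is at most $CH$.

**Lemma 5.** *Let $f\in[0,b]^n$. There is an event $\mathcal E$, not involving $X_i$, with the following properties, where $\mathcal E'=\mathcal E\cap\{X_i\le L\}$.*

(a) *On $\mathcal E$, $|Z_{-i}-\zeta|\le\varepsilon$ and $M_{-i}=D(1+O(\varepsilon))$. On $\mathcal E'$, the same holds for $Z$ and $M$.*

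(b) *$\mathbb E[1+T(Z^\circ);\mathcal E^c]=O(m^{-4})$ and $\mathbb E[H;(\mathcal E')^c]=O(\rho m^{-2})$.*

*Part (b) remains true conditionally on $X_j=x$ for any $x\le L$. Its second estimate also holds when $X_i$ is integrated against $\nu$. For every $x$, $\mathbb E[H\mid X_j=x]=O(\rho m^2)$.*

**Proof.** (a) Condition on $A$. Let $S(x)=\sum_{k\ne i,j}(X_k+f_k-x)^+$, and let $N(x)$ count the positive terms. By Lemma 4(a), $\Lambda'$ has Lipschitz constant $Cm$ on $[-1,\infty)$. Hence
$$\mathbb ES(\zeta\pm\varepsilon)=A\mp D\varepsilon+O(L),\qquad \mathbb EN(\zeta\pm\varepsilon)=D+O(m\varepsilon).$$
Let $\mathcal E$ be the event that $X_j\le L$ and that these four sums lie within $D\varepsilon/2$ of their conditional means.

In each sum, the $d$th moments of the summands total at most $Cm\,d!$ for every integer $d\ge2$. Bernstein's inequality (Boucheron et al. 2013, §2.8) bounds the probability of a deviation $y$ by $2\exp(-\delta y^2/(m+y))$. Thus $\mathbb P(\mathcal E^c)\le Ce^{-\delta L}$.

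On $\mathcal E$ we have $S(\zeta-\varepsilon)>A+\zeta$, because $D\varepsilon\ge\delta\sqrt m\ln m$. At $\zeta+\varepsilon$, supply stays below $A$ even after adding two terms of size $O(L)$. This locates the roots of (4). The numbers of active firms then lie between $N(\zeta+\varepsilon)$ and $N(\zeta-\varepsilon)+2$.

(b) We first show that $\mathbb E[T(Z^\circ)^2]\le C$. Suppose $T(y)=q\ge4$, so that $y<0$ and $\ell(y)\ge1$. If $T(Z^\circ)>q$, then $Z^\circ<y$, and hence $\sum_{k\ne i,j}(X_k-y)^+<m$.

This sum has mean $\mu\ge mq\ell(y)/2\ge2m$. The second moments of its terms total at most $2\ell(y)\mu$, because $\int_y^\infty h\le\ell(y)h(y)$. A sum of independent nonnegative variables falls below its mean by $w$ with probability at most $\exp(-w^2/(2\Sigma))$, where $\Sigma$ is the sum of the second moments (Maurer 2003). Taking $w=\mu/2$ gives
$$\mathbb P(T(Z^\circ)>q)\le e^{-mq/32}.$$
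The moment bound follows, and Cauchy–Schwarz gives the first estimate in (b).

By Lemma 4(a,d), integrating $H$ over $X_i$, against either its law or $\nu$, gives at most $C\rho m^2(1+T(Z^\circ))$. The range $X_i>L$ contributes at most $C\rho m^2e^{-L}$. This proves the remaining estimates. The conditional versions hold because neither $Z^\circ$ nor the four sums involve $X_j$. □

At a symmetric profile $\tau\mathbf e$ with $\tau\in[0,b]$, we have $\zeta=z+\tau$ and $D=mT(z)$. On $\mathcal E'$, the output $g_i$ lies between $(X_i-z-\varepsilon)^+$ and $(X_i-z+\varepsilon)^+$. Lemmas 4(a) and 5 therefore give
$$\mathbb E[I_ig_i^d]=\rho(\mu_d+O(\varepsilon)),\qquad d=0,1,2, \tag{7}$$
where
$$\mu_0=\mathbb ET(z),\qquad \mu_1=\mathbb Eh(z),\qquad \mu_2=2\,\mathbb E\int_z^\infty h.$$
These numbers do not depend on $\tau$. They satisfy $\kappa\le\mu_1\le\mu_0\le1$ and $\kappa^2\le\mu_2\le2$.

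### 3.3. Marginal Profits

Let $U_i=X_i-Z_{-i}$, which does not depend on $f_i$. A firm with no price impact would have marginal profit
$$\Gamma_i=\mathbb E[U_i;\,U_i>-f_i].$$
This is absolutely continuous in $f_i$, with
$$\partial\Gamma_i/\partial f_i=-\rho f_i\,\mathbb E\,t(Z_{-i}-f_i). \tag{8}$$
Replacing $Z_{-i}$ by $\zeta$ leads to the function
$$\Phi_f(y)=\mathbb E[h(\zeta-y)-yT(\zeta-y)],\qquad \Phi_f'(y)=-y\,\mathbb E\,t(\zeta-y).$$
Both $\Gamma_i$ and $\Phi_f$ are nonincreasing on $[0,\infty)$.

**Lemma 6.** *On $[0,b]^n$ the following hold.*

(a) *$v_i=\Gamma_i+O(\rho\varepsilon)=\rho\Phi_f(f_i)+O(\rho\varepsilon)$.*

(b) *$v_i-\Gamma_i$ is Lipschitz in $f_i$ with constant $O(\rho\varepsilon)$.*

(c) *For $j\ne i$, $v_i$ is Lipschitz in $f_j$ with constant $O(\rho\varepsilon)$.*

**Proof.** (a) Rearranging (3) gives $v_i=\Gamma_i-\mathbb ER_1+f_i\,\mathbb ER_2$, where
$$R_1=I_i(Z-Z_{-i}+2rg_i),\qquad R_2=I_ir.$$
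On $\mathcal E'$, both remainders are $O(\varepsilon)$. There they vanish unless $X_i>-b-1$, which has probability $O(\rho)$. Lemma 5(b) handles the complement, so both expectations are $O(\rho\varepsilon)$.

Next, $\Gamma_i=\rho\,\mathbb E[(h-f_iT)(Z_{-i}-f_i)]$, and $h-f_iT$ is bounded and Lipschitz on $[-b-1,\infty)$. Lemma 5 gives the second estimate.

(b) For measurable $\omega$ of polynomial growth, Fubini's theorem gives
$$\int\big[\omega(x+y')-\omega(x+y)\big]\psi(x)\,dx=-\int_y^{y'}\!\!\int\omega(x+w)\,d\psi(x)\,dw. \tag{9}$$
The remainders depend on $X_i$ and $f_i$ only through $X_i+f_i$. By (9), it suffices to bound their expectations with $X_i$ integrated against $\nu$. The argument in (a) again gives $O(\rho\varepsilon)$, by Lemmas 4(d) and 5.

(c) Let $\omega(y)$ be the expectation of the integrand in (3) given $X_j+f_j=y$. This function does not depend on $f_j$. For $x\le L$, the conditional form of Lemma 5 and the proof of (a) give
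$$\omega(x+f_j)=\rho\Phi_f(f_i)+O(\rho\varepsilon).$$
For $x>L$, we have $|\omega(x+f_j)|\le C\rho m^2$. Since $\int d\psi=0$, Lemma 4(d) yields $\int\omega(x+f_j)\,d\psi(x)=O(\rho\varepsilon)$. Now apply (9). □

## 4. Existence and Uniqueness of the NSE

The preceding estimates require bounded positions. We must therefore exclude profiles in which a few heavily contracted firms displace the others.

**Lemma 7.** *If $f\ge0$ and $f_i=\max_kf_k\ge b$, then $v_i(f)<0$.*

**Proof.** Condition on demand and the rivals' costs. By (4),
$$Z^0_{-i}\le Z_{-i}\le Z^0_{-i}+f_i.$$
When firm $i$ is active, the integrand in (3) is at most $(1-2r)U_i-rf_i$. On the active range, $U_i$ increases with $X_i$ while $1-2r$ is nonincreasing, so their covariance is nonpositive. Given activity, the mean of the integrand is thus at most
$$(1-2\bar r)\big(\ell(Z_{-i}-f_i)-f_i\big)-\bar rf_i, \tag{10}$$
where $\bar r\le1/2$ is the conditional mean of $r$.

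Take the event $\mathcal E$ of Lemma 5 for the zero profile. On it, $Z_{-i}\ge-\varepsilon\ge-0.05$. The monotonicity of $\ell(x)$ and $x+\ell(x)$, together with Lemma 4(b), gives
$$\ell(Z_{-i}-f_i)-f_i\le\ell(Z_{-i}-b)-b\le\ell(-b)+0.05-b\le-0.04.$$
Hence (10) is at most $-0.04$. On the same event, the conditional probability of activity is at least $\rho T(Z^0_{-i})\ge\rho(\kappa-\varepsilon)$.

Off $\mathcal E$, the integrand is at most $(X_i-Z^\circ)^+\le H$. By Lemma 5(b),
$$v_i\le-0.04\,\rho(\kappa-\varepsilon)\,\mathbb P(\mathcal E)+O(\rho m^{-2})<0.\qquad\square$$

**Lemma 8.** *The function $V(\tau)=nv_1(\tau\mathbf e)$ is strictly decreasing on $[0,b]$ and has a unique zero $\tau^*$ there. Moreover, $\tau^*=\mu_1/\mu_0+O(\varepsilon)$.*

**Proof.** Summing (3) over the firms gives
$$V(\tau)=\mathbb E[G(1-2r)]-\tau\,\mathbb E[M(1-r)].$$
Let $0\le\tau<\tau'\le b$, and mark values at $\tau'$ with primes. The quantity $M(1-r)$ is nondecreasing in $\tau$ and has mean at least $\delta m$. The subtracted term therefore grows by at least $\delta m(\tau'-\tau)$.

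For the first term, (2) gives
$$G'(1-2r')-G(1-2r)\le(\tau'-\tau)+2Gr^2(M'-M).$$
Suppose firm $i$ is idle at $\tau$ and active at $\tau'$. Then $Gr^2=G_{-i}r_{-i}^2$. Moreover, $X_i$ lies in an interval determined by the other data, of length at most $\tau'-\tau$, to the right of $Z_{-i}-b$. Lemma 4(a) gives
$$\mathbb E[Gr^2(M'-M)]\le Cm(\tau'-\tau)\,\mathbb E\big[(A+Z_{-1})\,r_{-1}^2\,B(Z_{-1})\big].$$
The last integrand is $O(1/m)$ on $\mathcal E$ and is always at most $Cm(1+T(Z^\circ))$. By Lemma 5(b), the first term of $V$ grows by at most $C(\tau'-\tau)$. Thus $V$ is strictly decreasing for large $m$.

Lemma 6(a) gives $V(\tau)/m=\mu_1-\tau\mu_0+O(\varepsilon)$, so $V(0)>0$. Lemma 7 gives $V(b)<0$. The remaining claims follow. □

**Theorem 9 (Existence and Uniqueness).** *For every $\kappa\in(0,1]$ there is an $m_0$ such that every $\kappa$-admissible market with $m\ge m_0$ has exactly one NSE. In it, all firms hold the position*
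$$\tau^*=(1+O(\varepsilon))\,\mathbb E[g_1^0\mid g_1^0>0].$$

**Proof.** Call $f\in[\eta,b]^n$ *balanced* if $\max_kf_k-\min_kf_k\le\eta$. For such $f$, (6) and Lemma 5 give $|Z_{-i}-f_i-z|\le2\eta$ on $\mathcal E$. By (8) and Lemmas 4(c) and 6(b),
$$\Gamma_i\text{ and }v_i\text{ decrease in }f_i\text{ at rate at least }\delta\rho\text{ along balanced profiles.} \tag{11}$$
Call $f\ge0$ *stationary* if all $v_i(f)$ vanish. We proceed in three steps.

(i) *A stationary profile is balanced.* Let $\bar f=\max_kf_k$. Lemma 7 gives $\bar f<b$, so Lemma 6(a) gives $\Phi_f(f_i)=O(\varepsilon)$ for every $i$. By (6), $-b\le\zeta-\bar f\le z$. Hence $\Phi_f(\bar f)\ge\kappa-3\bar f$, which forces $\bar f\ge\kappa/4=4\eta$.

For $y\in[\bar f-\eta,\bar f]$ we have $\zeta-y\in[-b,z+\eta]$, and so $\Phi_f'(y)\le-3\eta^2$. Consequently $\Phi_f\ge3\eta^3-O(\varepsilon)$ on $[0,\bar f-\eta]$. For large $m$, no $f_i$ can lie in that interval.

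(ii) *A stationary profile is symmetric.* Suppose $f_i>f_j$, and let $\tilde f$ exchange these two positions. By symmetry of the game, $v_i(\tilde f)=v_j(f)=0$. Pass from $\tilde f$ to $f$ one coordinate at a time. All intermediate profiles are balanced, so (11) and Lemma 6(c) give
$$v_i(f)-v_i(\tilde f)\le(-\delta+C\varepsilon)\rho(f_i-f_j)<0,$$
a contradiction.

By Lemma 8, $\tau^*\mathbf e$ is the only stationary profile, and $\tau^*\ge4\eta$ by (i). By Lemma 2, it is the only possible NSE.

(iii) *The position $\tau^*$ is a global best response.* Fix the rivals at $\tau^*$ and let $f_i=y$. If $y<0$, then $v_i\ge0$ by (3). If $y\ge b$, then $v_i<0$ by Lemma 7. If $y\in[0,b]$ and $|y-\tau^*|\le\eta$, then $v_i$ has the sign of $\tau^*-y$ by (11).

For the remaining $y\in[0,b]$, recall that $\Gamma_i$ is nonincreasing and is $O(\rho\varepsilon)$ at $\tau^*$. By (11), it has the sign of $\tau^*-y$ and magnitude at least $\rho(\delta\eta-C\varepsilon)$. By Lemma 6(a), $v_i$ has the same sign. Thus $\pi_i$ is maximized at $\tau^*$.

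The formula for $\tau^*$ follows from Lemma 8 and (7). □

## 5. Profits and Welfare

### 5.1. The Share of Profit That Survives

Let $\theta=1-\mu_1^2/(\mu_0\mu_2)$.

**Theorem 10 (Profits).** *Under the hypotheses of Theorem 9,*
$$\frac{\pi_i(\tau^*\mathbf e)}{\pi_i(0)}=\theta+O(\varepsilon)=\frac{\operatorname{Var}(g_i^0\mid g_i^0>0)}{\mathbb E[(g_i^0)^2\mid g_i^0>0]}+O(\varepsilon).$$
*Here $\theta>0.232$, and $\liminf\theta\ge1/4$ as $\rho\to0$. If demand is deterministic, then $\theta\le1/2$.*

**Proof.** Since $u_ig_i=g_i^2-f_ig_i$, the display follows from (7) and Lemma 8. For deterministic demand, $\mu_2\le2\ell(z)h(z)=2\mu_1^2/\mu_0$, which gives $\theta\le1/2$.

The lower bounds use the classical star-order comparison (Barlow and Proschan 1975). If $Y\ge0$, and $\chi$ is increasing and convex with $\chi(0)=0$, then
$$\frac{(\mathbb E\chi(Y))^2}{\mathbb E\chi(Y)^2}\le\frac{(\mathbb EY)^2}{\mathbb EY^2}. \tag{12}$$
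To see this, scale $\chi$ so that the means agree. Then $\chi(y)-y$ changes sign at most once, from negative to positive, while $\chi(y)+y$ increases. Hence $\mathbb E[\chi(Y)^2-Y^2]\ge0$.

Fix $\gamma\ge\rho/(1-\rho)$. Let $\xi$ be uniform on $[0,1]$, and put $Y=\ln(1+\gamma\xi)$. Given $A$ and $X_1>z$, the variable $\ln F(X_1)-\ln F(z)$ is distributed as
$$\ln(1-\lambda+\lambda e^Y),\qquad \lambda=\frac{1-F(z)}{\gamma F(z)}\in(0,1].$$
This expression is increasing and convex in $Y$. The inverse of $\ln F$ is also increasing and convex. Thus $X_1-z$ is conditionally distributed as $\chi(Y)$, with $\chi$ as in (12).

Writing $K_\gamma=(\mathbb EY)^2/\mathbb EY^2$, we obtain $h(z)^2\le2K_\gamma T(z)\int_z^\infty h$. Taking square roots, averaging over $A$, and applying Cauchy–Schwarz gives $\theta\ge1-K_\gamma$.

With $l=\ln(4/3)$, direct integration gives
$$K_{1/3}=\frac{(4l-1)^2}{4l^2-8l+2}<0.768.$$
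As $\gamma\to0$, $Y/\gamma\to\xi$ uniformly, and so $K_\gamma\to3/4$. □

### 5.2. The Deadweight Loss

Let $W(\tau)=\mathbb E[\sum_i(a-c_i)g_i-G^2/2]$ be welfare at $\tau\mathbf e$. First-best welfare is $W^*=\frac12\mathbb E[((a-\min_ic_i)^+)^2]$.

**Theorem 11 (Welfare).** *Under the hypotheses of Theorem 9,*
$$\frac{W(\tau^*)-W(0)}{s^2}=\frac{\mu_1}{\mu_0}\Big(\mathbb E\ell(z)-\frac{\mu_1}{2\mu_0}\Big)+O(\varepsilon),\qquad \frac{|W(\tau^*)-W(0)|}{W^*-W(0)}=O(1/m).$$

**Proof.** By (2),
$$W'(\tau)=\mathbb E\Big[r\sum_iI_iu_i\Big]=n\,\mathbb E[rg_1]-\tau\,\mathbb E[1-r].$$
On $\mathcal E'$ we have $r=(1+O(\varepsilon))/(mT(z))$. As in (7), Lemma 5 then gives $n\,\mathbb E[rg_1]=\mathbb E\ell(z)+O(\varepsilon)$ and $\mathbb Er=O(1/m)$. Integrating from $0$ to $\tau^*$ proves the first formula. Its right-hand side is $O(1)$.

In a Cournot scenario with positive output, let $\hat u=\max_iu_i$. The loss in that scenario is
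$$\tfrac12(G+\hat u)^2-\tfrac12G^2-\sum_iu_ig_i=\tfrac12\hat u^2+\sum_ig_i(\hat u-u_i).$$
By Lemmas 4(c) and 5 and Chebyshev's inequality, three things hold together with probability at least $1/2$. First, $|Z-z|\le\varepsilon$. Second, at least $\delta m$ firms have $X_i-z\in[\eta/2,\eta]$. Third, some firm has $X_i-z\in[3\eta/2,2\eta]$.

On this event the loss is at least $\delta m(\eta/2-\varepsilon)\eta/2$. It is nonnegative in every scenario, so $W^*-W(0)\ge\delta m$. □

### 5.3. Limits for Fixed Distributions

Let $c_{\min}\ge-\infty$ be the lower endpoint of the cost distribution.

**Corollary 12.** *Fix a log-concave cost density and a bounded demand law with $\underline a>c_{\min}$. For all large $n$ there is a unique NSE, and the ratio of its deadweight loss to the Cournot deadweight loss tends to one. Furthermore:*

(a) *Suppose that $\mathbb P(c_1<\bar p-xs\mid c_1<\bar p)\to e^{-x}$ for all $x\ge0$ as $\bar p\downarrow c_{\min}$. This is the Gumbel case, which includes the normal and logistic laws. Then the profit ratio tends to $1/2$, whatever the demand law.*

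(b) *Suppose that $c_{\min}$ is finite and that $y^{-\beta}\,\mathbb P(c_1<c_{\min}+y)$ has a positive finite limit as $y\downarrow0$. Put $\alpha=a-c_{\min}$. Then the profit ratio tends to*
$$1-\frac{\beta+2}{2(\beta+1)}\cdot\frac{(\mathbb E\alpha)^2}{\mathbb E[\alpha^{\beta/(\beta+1)}]\;\mathbb E[\alpha^{(\beta+2)/(\beta+1)}]}.$$
*For deterministic demand this equals $\beta/(2\beta+2)$. Forward trading lowers welfare for all large $n$ if*
$$\mathbb E\alpha>2\,\mathbb E[\alpha^{1/(\beta+1)}]\;\mathbb E[\alpha^{\beta/(\beta+1)}],$$
*and raises it if the reverse strict inequality holds.*

**Proof.** The equation defining $\bar p$ shows that $\bar p\downarrow c_{\min}$, so $\rho\to0$. If $c_{\min}$ is finite, then $s\le\bar p-c_{\min}\to0$. Otherwise $s$ stays bounded, by log-concavity, while $\bar a-\bar p\to\infty$. In both cases $m=(\bar a-\bar p)/s\to\infty$. The ratio $(\underline a-\bar p)/(\bar a-\bar p)$ has a positive limit, so Theorems 9–11 apply with a fixed $\kappa$.

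In case (a), $T(x)\to e^{-x}$. In case (b), $s\sim(\bar p-c_{\min})/(\beta+1)$ and $T(x)\to((1-x/(\beta+1))^+)^\beta$. Monotonicity makes these limits uniform on $[0,\infty)$. By Lemma 4(a), they may be integrated twice.

In case (a), it follows that $\mu_0-\mu_1\to0$ and $\mu_2-2\mu_1\to0$. Thus $\theta\to1/2$.

In case (b), $h(z)=A/m\to w:=\alpha/(\bar a-c_{\min})$. Therefore
$$T(z)\to w^{\beta/(\beta+1)},\qquad \ell(z)\to w^{1/(\beta+1)},\qquad 2\int_z^\infty h\to\frac{2(\beta+1)}{\beta+2}\,w^{(\beta+2)/(\beta+1)}.$$
Substitute these limits in Theorems 10 and 11. □

▷ *Vanishing shocks.* Let $a>0$ be constant, and let costs be uniform on $[0,32a/n]$. Then $16\rho^2=1-32\rho/n$, so the market is $1$-admissible and $m\sim n/4$. The excess $X_1$, given $X_1>0$, is uniform, so $\theta=1/4$. Shocks of the same order as the Cournot markup thus raise the surviving share of profit from about $1/n$ to about $1/4$. They reduce the share of deadweight loss removed from $1-O(n^{-2})$ to $O(1/n)$.

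▷ *Demand spikes.* Let costs be uniform on $[0,1]$. Let $a=1$ with probability $0.9$ and $a=100$ otherwise. Then $\mathbb Ea=10.9>7.22=2(\mathbb E\sqrt a)^2$. For all large $n$, opening the forward market lowers expected welfare, although the firms are ex ante identical and have no capacity limits.

### 5.4. The Conjectured Game

Shanbhag et al. (2011) impose the constraint $a^f-\sum_if_i=\mathbb Ep$ for a given forward intercept $a^f$. They call a solution of this constraint and (1) a simultaneous stochastic Nash equilibrium (SSNE). We compare the symmetric SSNE with the NSE.

**Proposition 13.** *Fix $a^f$ and distributions as in Corollary 12. There is a unique symmetric SSNE, and the ratio of its profit to the Cournot profit tends to one as $n\to\infty$. Under normal costs, the ratio of its profit to the NSE profit therefore tends to two.*

**Proof.** By (2), $n\tau+\mathbb Ep$ increases in $\tau$ at rate at least $n-1$. The constraint thus has a unique symmetric solution $\tau$, and
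$$|\tau|\le\frac{|a^f-\mathbb Ea|+\mathbb EG^0}{n-1}.$$
By (7), $\mathbb EG^0=O(ms)$. Also, $ms=\bar a-\bar p$ is bounded away from zero. Hence $\tau=O(\rho s)$, with a constant that may now depend on the fixed data.

Industry profit at the common position $y$ is $\mathbb E[\sum_ig_i^2-yG]$. By (2), its derivative is at most $\mathbb EG^0+2|y|$ in absolute value. Between $0$ and $\tau$ it therefore changes by $O(\rho ms^2)$. Cournot industry profit is at least $\delta ms^2$ by (7), and $\rho\to0$. The last claim follows from Corollary 12(a). □

The discrepancy comes from volume. A fixed affine conjecture keeps total forward sales within a constant multiple of expected output. At the NSE, Lemma 8 and (7) show that forward sales are about $1/(\rho\mu_0)$ times expected output, and this multiple is unbounded.

## 6. Contributions and Open Questions

For admissible markets with many active firms, we have shown that the stochastic forward-market game has a unique pure equilibrium without any price conjecture. It is the root of one decreasing scalar function. The $n^2$ law fails in these markets: firms keep a share of their Cournot profit that is bounded away from zero, and the deadweight loss is asymptotically unchanged.

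The results have three main limitations. We have not made $m_0$ explicit, and under normal costs $m$ grows only logarithmically in $n$, so we claim nothing about the small instances tested by Shanbhag et al. (2011). The condition $\rho\le1/4$ leaves open the transition to the regime in which nearly all firms run. Finally, the uniqueness argument uses ex ante symmetry, so unequal cost distributions and transmission networks require further work.
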